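# A Pairwise Proof of the Optimality of Index Policies for Anomaly Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The components of a system are tested one at a time, each test running to completion, and every abnormal component incurs a cost per unit time until its test ends. Cohen, Zhao and Swami showed that Sequential Probability Ratio Tests (SPRTs), run in a fixed index order, minimize the expected cost when the states are independent or exactly one component is abnormal. Here the observation distributions are known, every test that a strategy may run must meet the error constraints, and the SPRT boundaries attain those constraints. We give one short proof for both models. It splits the cost over pairs of components and needs no posterior probabilities, no induction on the number of components, and no interchange argument. The optimality of the SPRT for a single component, which the original proof cites, is also proved, by one monotone recursion. Examples show that the theorem fails if the error constraints are imposed only on average over histories.

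**Index Terms:** Anomaly localization, index policies, stochastic scheduling, Sequential Probability Ratio Test (SPRT), Wald–Wolfowitz theorem.

## I. Introduction

Consider a decision maker who must classify each of $K$ components as normal or abnormal. Component $k$ is abnormal with probability $\pi_k$, in which case it costs $c_k$ per unit time until it is classified. One measurement is taken per unit time, and a test cannot be interrupted. The decision maker may use all past measurements to choose the next component and its test, subject to bounds on the error probabilities of that test.

Cohen, Zhao and Swami [1, Theorem 1] proved that this adaptivity brings no gain. Run on each component an SPRT that attains the error bounds, and let $N_k$ be its sample size. With independent states, it is optimal to sort the components by decreasing $\pi_kc_k/\mathbf E(N_k)$. With exactly one abnormal component, it is optimal to sort them by decreasing $\pi_kc_k/\mathbf E(N_k|H_0)$, where $H_0$ is the hypothesis that the component is normal.

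### A. Main Results

Our proof of this theorem rests on one observation. *Which of two components goes first is decided before either is probed, and the other components carry no information that favors one of the two as the abnormal one.* The cost of the delays that the two impose on each other is therefore at least a convex combination of two constants. The index order attains the smaller constant for every pair at once.

This argument (Lemma 1) replaces both proofs of Theorem 1 in [1]. A reader who takes the optimality of the SPRT as known, as [1] does, needs nothing more. That optimality is essentially the case $K=1$ of the theorem, however, so we prove it too (Lemma 2). The complete proof uses nothing beyond conditioning, elementary inequalities, the convergence theorems for integrals, and optional stopping at bounded times.

### B. Applications

The problem was motivated in [1] by intrusion detection and spectrum scanning, where the observation distributions may have unknown parameters. The pairwise argument does not depend on the form of the tests. It therefore also gives the composite hypothesis results [1, Theorems 2 and 3], under the assumption made there that each single-component test is asymptotically optimal.

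### C. Related Work

The only earlier proof of the theorem known to us is the one in [1]. For the exclusive model, it settles $K=2$, updates the posterior probabilities after the first test, applies an induction hypothesis to the remaining components, and ends with an interchange. For the independent model, it gives a separate computation for $K=2$ and refers to the same induction. The sequel [2] allows tests to be interrupted and obtains asymptotic optimality.

Ratio rules for weighted completion times are due to Smith [3] and, for random processing times, Rothkopf [4]. Writing that objective as a sum over pairs is standard in scheduling [5], [6]. So is using the independence between a job's duration and the decision to start it [7]. We borrow both devices. The additional difficulty here is that the weights are unobserved states, correlated with the durations and possibly with each other. The two orders of a pair are thus weighed under different probability measures, which identity (6) below reconciles.

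Lemma 2 is the theorem of Wald and Wolfowitz [8]. Its reduction to a stopping problem with a concave value function is classical [8], [9], and we follow that reduction. The delicate step is to find error penalties for which the *given* boundaries are optimal. This is done by continuity arguments in [8] and in the proof of Le Cam and Lehmann [10], and by a mapping theorem in [11]. A discrete proof for symmetric Bernoulli hypotheses appears in [12]. We remove this step by reading the penalties off the current iterate during value iteration. We have not found this shortcut in the literature. It is close in spirit to the work of Kruse and Strack [13], who use reflected diffusions to construct payoffs that make a given stopping boundary optimal.

### D. Organization

Section II sets up the problem, and Section III states the pairwise bound. Sections IV and V apply it to simple and composite hypotheses. Section VI shows why the error constraints must be read as they are here. The two lemmas are proved in the Appendix.

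## II. System Model and Problem Formulation

Let $S_k=1$ if component $k$ is abnormal (hypothesis $H_1$) and $S_k=0$ otherwise (hypothesis $H_0$). There are two models.

1. *Exclusive model:* exactly one state equals $1$, and it is $S_k$ with probability $\pi_k$.
2. *Independent model:* the states are independent, with $\mathbf P(S_k=1)=\pi_k$.

Attach to component $k$ a stream $Y_k=(y_k(1),y_k(2),\dots)$, whose $n$th entry is revealed by the $n$th probe of that component. Given the states, the streams are independent, and the law of $Y_k$ depends only on $S_k$. Outside Section V, the entries of $Y_k$ are i.i.d. with known density $f_k^{(i)}$ when $S_k=i$, and the two distributions are distinct.

A *test* of component $k$ consists of a stopping time $N$ for $Y_k$, almost surely finite under both hypotheses, and a decision $\delta\in\{0,1\}$ based on the first $N$ entries. Given $\alpha_k,\beta_k\in[0,1)$, the test is *feasible* if

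$$
\mathbf P(\delta=1|H_0)\le\alpha_k,\qquad \mathbf P(\delta=0|H_1)\le\beta_k. \tag{1}
$$

In particular, a feasible test has $N\ge1$.

An *admissible strategy* $\mathbf s$ repeatedly selects an untested component and a feasible test for it, and runs that test to completion. Both choices may be arbitrary measurable functions of the past. Thus (1) binds each test that the strategy may run. This is how the constraints are used at the start of Appendices A and B of [1]. Section VI shows that the theorem is false if they bind only on average.

Let $N_k$ be the sample size spent on component $k$, and let $\tau_k$ be the time at which its test ends. Given costs $0\le c_k<\infty$, the problem is to minimize

$$
J(\mathbf s)=\mathbf E\Big[\sum_{k=1}^K c_k\tau_k\mathbf 1\{S_k=1\}\Big] \tag{2}
$$

over admissible strategies.

## III. Decoupling by Pairs

Let $n_k^{(0)},n_k^{(1)}$ be positive real numbers, to be thought of as expected sample sizes under $H_0$ and $H_1$. Put

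$$
w_k=\pi_kc_k,\qquad
m_k=\begin{cases}
n_k^{(0)} & \text{(exclusive model)},\\[2pt]
(1-\pi_k)n_k^{(0)}+\pi_kn_k^{(1)} & \text{(independent model)}.
\end{cases} \tag{3}
$$

In both models, $m_k$ is the mean duration of a test with these expected sample sizes, given that some other specified component is abnormal. Running such tests in the order $1,\dots,K$ therefore costs exactly

$$
J^*=\sum_{k=1}^K w_k\Big(n_k^{(1)}+\sum_{j<k}m_j\Big). \tag{4}
$$

**Lemma 1.** *Suppose that every feasible test of component $k$ has $\mathbf E(N|H_i)\ge n_k^{(i)}$, for all $k$ and $i=0,1$. Number the components so that $w_1/m_1\ge\dots\ge w_K/m_K$. Then, under either model, $J(\mathbf s)\ge J^*$ for every admissible strategy $\mathbf s$.*

*Proof:* See Appendix A.

## IV. The Simple Hypothesis Case

### A. The SPRT for One Component

Drop the component index, and let

$$
L_n=\prod_{t=1}^n \frac{f^{(1)}(y(t))}{f^{(0)}(y(t))}.
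$$

The SPRT with boundaries $0<a<b<\infty$ stops at $N^*=\inf\{n\ge1:L_n\notin(a,b)\}$. It declares $H_1$ if $L_{N^*}\ge b$ and $H_0$ if $L_{N^*}\le a$. In the notation of [1], $a=1/A_k$ and $b=B_k$.

**Lemma 2 (Wald–Wolfowitz).** *The SPRT has finite expected sample size under both hypotheses. Any test with $N\ge1$ whose two error probabilities are at most those of the SPRT satisfies $\mathbf E(N|H_i)\ge\mathbf E(N^*|H_i)$ for $i=0,1$.*

*Proof:* See Appendix B.

### B. Optimality of the Index Policies

Following [1], the $\pi cN$-SPRT strategy runs the SPRTs in decreasing order of $\pi_kc_k/\mathbf E(N_k^*)$. The $\pi cN_0$-SPRT strategy runs them in decreasing order of $\pi_kc_k/\mathbf E(N_k^*|H_0)$. Ties are broken arbitrarily.

**Theorem 1 (Cohen–Zhao–Swami).** *Suppose that the SPRT of each component $k$ has error probabilities $\alpha_k$ and $\beta_k$. Then $\pi cN$-SPRT minimizes (2) over all admissible strategies under the independent model, and $\pi cN_0$-SPRT does so under the exclusive model. More generally, the conclusion holds with the SPRTs replaced by any feasible tests whose two expected sample sizes are finite and minimal among feasible tests.*

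*Proof:* Let $n_k^{(i)}$ be the expected sample sizes of the chosen tests. The hypothesis of Lemma 1 holds, by Lemma 2 for the SPRTs and by assumption in the general case. By (3), the index in either model is $w_k/m_k$. The index policy thus costs $J^*$ by (4), and no admissible strategy costs less by Lemma 1. ∎

## V. The Composite Hypothesis Case

Now let $Y_k$ be i.i.d. given an unknown parameter $\theta_k$. Given the states, the parameters are drawn independently, $\theta_k$ from a prior that depends only on $S_k$. A test is feasible if (1) holds at every parameter value in the null and alternative sets, respectively. The expectation $\mathbf E(N|H_i)$ includes the average over the prior. Appendix A uses neither the i.i.d. assumption nor the form of (1), so Lemma 1 still applies.

**Corollary 1.** *Let $0\le\varepsilon<1$. For each $k$, fix a feasible test with finite expected sample sizes $n_k^{(i)}$, and suppose that every feasible test of component $k$ has $\mathbf E(N|H_i)\ge(1-\varepsilon)n_k^{(i)}$ for $i=0,1$. Let $\mathbf s^*$ run the fixed tests in decreasing order of $w_k/m_k$. Then, under either model,*

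$$
(1-\varepsilon)J(\mathbf s^*)\le\inf_{\mathbf s}J(\mathbf s)\le J(\mathbf s^*).
$$

*Proof:* Multiplying all the $n_k^{(i)}$ by $1-\varepsilon$ preserves the index order and multiplies (4) by $1-\varepsilon$. Apply Lemma 1. ∎

Theorems 2 and 3 of [1] assume that the generalized or adaptive likelihood ratio tests used there are asymptotically optimal for each single component. This means that we may take $\varepsilon\to0$ as the error bounds vanish, so both theorems follow. We do not reprove that single-component property.

## VI. Numerical Examples

The following exact computations are not part of the proof. They show that the conventions on the error constraints cannot be dropped.

Let the measurements be Bernoulli with mean $1/3$ under $H_0$ and $2/3$ under $H_1$. Let $T_r$ be the SPRT with boundaries $2^{-r}$ and $2^r$. By the gambler's ruin formulas, under either hypothesis $T_r$ has error probability $1/(2^r+1)$ and expected sample size $3r(2^r-1)/(2^r+1)$.

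| Test | $T_1$ | $T_2$ | $T_3$ |
|---|---|---|---|
| Error probability | $1/3$ | $1/5$ | $1/9$ |
| Expected sample size | $1$ | $18/5$ | $7$ |

Take two such components, with $\pi_k=1/2$, $c_k=2$ and $\alpha_k=\beta_k=1/5$. The index policy uses $T_2$ and costs $54/5$ in both models. The test $T_3$ is also feasible but costs more, so it is not enough for the SPRT boundaries merely to satisfy (1).

Now suppose that only the overall error probabilities of each component, averaged over histories, had to be at most $1/5$.

### A. Exclusive Model

Run $T_2$ on component 1. Then take one measurement of component 2 and declare the opposite state for it. All overall error probabilities equal $1/5$, and the cost is

$$
2\cdot\tfrac{18}5+1=\tfrac{41}5<\tfrac{54}5 .
$$

### B. Independent Model

Choose the order by a fair coin. On the first component run $T_1$ with probability $2/3$ and $T_2$ otherwise. On the second run $T_3$. Every overall error probability equals

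$$
\tfrac12\big(\tfrac23\cdot\tfrac13+\tfrac13\cdot\tfrac15\big)+\tfrac12\cdot\tfrac19=\tfrac15,
$$

and the cost is

$$
2\big(\tfrac23+\tfrac13\cdot\tfrac{18}5\big)+7=\tfrac{161}{15}<\tfrac{162}{15}=\tfrac{54}5 .
$$

External randomization is not essential. Add a third such component with a larger cost, whose measurements carry an extra independent uniform coordinate. Both strategies test it first with $T_2$, which adds the same amount to their costs, and the coins are read from that coordinate.

## VII. Conclusion

The two index policies of [1] are optimal for the same reason: each minimizes the delay cost of every pair of components separately. The two indices differ only because the mean duration of a test, given that another component is abnormal, differs between the models. The argument relies on tests not being interrupted, and it makes no claim about interrupted tests or simultaneous probing.

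## VIII. Appendix

### A. Proof of Lemma 1

Let $\mathbf P^k$ be the law under which $S_k=1$ and the other states are all $0$ (exclusive model) or independent with their priors (independent model). When $\pi_k>0$, this is the conditional law given $S_k=1$. Write $j\prec k$ if $j$ is tested before $k$. Since $\tau_k=N_k+\sum_{j\ne k}N_j\mathbf 1\{j\prec k\}$, we have, with $0\cdot\infty=0$,

$$
J(\mathbf s)=\sum_k w_k\Big(\mathbf E^k[N_k]+\sum_{j\ne k}\mathbf E^k\big[N_j\mathbf 1\{j\prec k\}\big]\Big).
$$

***Step 1: Bounding each term.***
Condition on all the states and on all the streams except $Y_j$. Those streams determine the history up to the selection of $j$. Hence they determine the feasible test applied to $j$, and whether $j\prec k$. The stream $Y_j$ keeps its law given $S_j$, so the conditional mean of $N_j$ is at least $n_j^{(S_j)}$.

Under $\mathbf P^k$ with $k\ne j$, the variable $n_j^{(S_j)}$ has mean $m_j$ and is independent of the streams other than $Y_j$. (In the exclusive model it is constant.) Therefore

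$$
\mathbf E^k[N_k]\ge n_k^{(1)},\qquad
\mathbf E^k\big[N_j\mathbf 1\{j\prec k\}\big]\ge m_j\,\mathbf P^k(j\prec k). \tag{5}
$$

***Step 2: Summing over pairs.***
Whether $j\prec k$ is decided before either component is probed, so this event depends only on the other $K-2$ streams. These streams have the same joint law under $\mathbf P^j$ and $\mathbf P^k$. Thus

$$
\mathbf P^k(j\prec k)+\mathbf P^j(k\prec j)=1. \tag{6}
$$

For $j<k$, the numbering gives $w_jm_k\ge w_km_j$. By (5) and then (6),

$$
\begin{aligned}
J(\mathbf s)&\ge\sum_k w_kn_k^{(1)}+\sum_{j<k}\Big(w_km_j\,\mathbf P^k(j\prec k)+w_jm_k\,\mathbf P^j(k\prec j)\Big)\\
&\ge\sum_k w_kn_k^{(1)}+\sum_{j<k}w_km_j=J^*.\qquad\blacksquare
\end{aligned}
$$

### B. Proof of Lemma 2

Write $\mathbf P_i$ and $\mathbf E_i$ for probability and expectation under $H_i$. Exchanging the hypotheses turns the SPRT into the SPRT with boundaries $1/b$ and $1/a$, so it suffices to treat $i=0$.

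***Step 1: Constructing the error penalties.***
For a nonnegative, nondecreasing, concave function $W$ on $[0,\infty)$, put

$$
\widehat W(x)=\min\Big\{\frac xa\,W(a),\;W(x),\;W(b)\Big\}. \tag{7}
$$

This function has the same three properties. Since $W(x)$ is nondecreasing and $W(x)/x$ is nonincreasing, the minimum is attained by the first entry on $[0,a]$, by the second on $[a,b]$, and by the third on $[b,\infty)$. Define

$$
W_0=0,\qquad W_{r+1}(x)=1+\mathbf E_0\widehat W_r(xL_1).
$$

The recursion preserves the three properties and the pointwise order of functions. As $W_1\ge W_0$, the sequence $W_r$ is nondecreasing in $r$.

To bound it, note that $\rho=\mathbf E_0\sqrt{L_1}=\int\sqrt{f^{(0)}f^{(1)}}<1$ by the Cauchy–Schwarz inequality, because the distributions differ. Let $C=1/((1-\rho)\sqrt a)$. Suppose that $\widehat W_r(x)\le C\sqrt x$ for all $x$, as is true for $r=0$. Then

$$
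W_{r+1}(x)\le1+\rho C\sqrt x\quad\text{for all }x,
$$

and the right side is at most $C\sqrt x$ for $x\ge a$. So $\widehat W_{r+1}(x)\le C\sqrt x$ on $[a,\infty)$. The same holds on $[0,a]$, where $\widehat W_{r+1}(x)=xW_{r+1}(a)/a\le Cx/\sqrt a$. These bounds therefore hold for every $r$.

Hence $W=\lim_rW_r$ is finite and has the three properties. By monotone convergence,

$$
W(x)=1+\mathbf E_0\widehat W(xL_1). \tag{8}
$$

The penalties are $u=W(b)$ and $v=W(a)/a$.

***Step 2: Comparing a test with the SPRT.***
Let $M_n=n+\widehat W(L_n)$ for $n\ge1$. By (8), $\mathbf E_0M_1=W(1)$ and

$$
\mathbf E_0\big[M_{n+1}-M_n\,\big|\,y(1),\dots,y(n)\big]=W(L_n)-\widehat W(L_n)\ge0,
$$

with equality when $a<L_n<b$. For any test $(N,\delta)$ with $N\ge1$, optional stopping gives $\mathbf E_0M_{\min(N,n)}\ge W(1)$. For $N^*$ it gives equality, and in particular $\mathbf E_0N^*\le W(1)<\infty$. Since $0\le\widehat W\le u$, we may let $n\to\infty$ to obtain the first line of

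$$
\begin{aligned}
W(1)&\le\mathbf E_0N+\mathbf E_0\widehat W(L_N)\\
&\le\mathbf E_0N+u\,\mathbf P_0(\delta=1)+v\,\mathbf E_0\big[L_N\mathbf 1\{\delta=0\}\big]\\
&\le\mathbf E_0N+u\,\mathbf P_0(\delta=1)+v\,\mathbf P_1(\delta=0).
\end{aligned}
$$

The second line uses $\widehat W(x)\le\min\{u,vx\}$. The third uses $\mathbf E_0[L_N\mathbf 1\{\delta=0\}]=\mathbf P_1(\delta=0,\,L_N<\infty)$, which follows by changing measure on each event $\{N=n,\delta=0\}$.

For the SPRT all three lines are equalities. The first was shown above. The other two hold because the SPRT declares $H_1$ only where $L_{N^*}\ge b$, and $H_0$ only where $L_{N^*}\le a$. If $\alpha$ and $\beta$ are its error probabilities, subtraction gives

$$
\mathbf E_0N-\mathbf E_0N^*\ge u\big(\alpha-\mathbf P_0(\delta=1)\big)+v\big(\beta-\mathbf P_1(\delta=0)\big).
$$

The right side is nonnegative under the hypothesis of the lemma. ∎
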